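# The cost of unknown erasure locations in stable recovery from few frame coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Han, Lv and Sun showed that totally robust frames are exactly the frames that allow stable recovery from erasures at unknown locations, but they did not estimate the stability constant. We bound this constant from below for every frame of $N$ vectors in $\mathbb R^n$, $n\ge2$, when only $k$ coefficients survive. If $N/k\to\infty$ and $k/n=(N/k)^{o(1)}$, then every frame, in every order and with every decoder, has normalized noise amplification at least $(N/k)^{2-o(1)}$, uniformly in the dimension. If in addition $k/n\to\infty$, then Gaussian frames attain the exponent 2, while the optimal exponent for known locations is 1. In this range, therefore, losing the locations squares the optimal noise amplification. For unit-norm frames with coherence bounded away from 1, we prove a lower bound of order $(N/k)^2$ with no upper restriction on $k/n$.

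**Keywords** frames, erasures, totally robust frames, noise amplification, unlabeled ordered sampling

**MSC(2020)** 42C15, 94A12

## 1 Introduction

A redundant frame protects a signal against the loss of coefficients even when the receiver is not told which coefficients were lost. Han and Sun [7] characterized the frames for which almost every signal can be recovered in this situation. Han, Lv and Sun [6] then proved that recovery is stable under noise precisely for the *totally robust* frames. They showed that such frames need at least $2n-1$ surviving coefficients in dimension $n$, and that this number suffices however many coefficients are erased. They also pointed out that their stability constant might be too large to be useful. The purpose of this paper is to find out how small it can be made when most coefficients are erased.

For known locations, Fickus and Mixon [2] showed that erasure rates close to 1 force poor conditioning. Wang [15] showed that Gaussian frames nevertheless have dimension-free bounds at any fixed erasure rate, provided the number of survivors exceeds the dimension by a fixed factor. For unknown locations, Haghighatshoar and Caire [4] gave guarantees for Gaussian frames when a small fraction of the coefficients is erased. Uniqueness and qualitative or local stability for unordered coefficients are studied in [5, 12, 13], and a recent treatment of location recovery is in [11]. We know of no earlier lower bound that separates the two problems at high erasure rates.

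Let $\Phi=\{\varphi_i\}_{1\le i\le N}$ be a frame for $\mathbb R^n$ with analysis operator $T$. Suppose that $m$ coefficients are erased, and put $k=N-m$. We assume throughout that $2\le n\le k\le N$, and we allow repeated vectors. For an increasing tuple $I=(i_1,\dots,i_k)$, write $T^If=\{\langle f,\varphi_{i_l}\rangle\}_{l=1}^k$. The receiver gets $T^If+\varepsilon$ but not $I$. A decoder $R:\mathbb R^k\to\mathbb R^n$ is *stable with constant* $\Gamma$ if
$$\|R(T^If+\varepsilon)-f\|\le \Gamma\|\varepsilon\|\qquad\text{for all } I,\ f,\ \varepsilon. \tag{1.1}$$
Set
$$\sigma=\min_{I,J}\ \inf_{f\ne f'}\frac{\|T^If-T^Jf'\|}{\|f-f'\|},\qquad \sigma_0=\min_I\ \inf_{f\neq0}\frac{\|T^If\|}{\|f\|}.$$

The frame is totally robust with respect to $m$ erasures if and only if $\sigma>0$. A stable decoder is exact on noiseless data, so taking $\varepsilon=T^Jf'-T^If$ in (1.1) gives $\Gamma\ge1/\sigma$. Conversely, least squares over all pairs $(J,f')$ achieves $\Gamma\le2/\sigma$. When $I$ is known, the best constant is $1/\sigma_0$.

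**Definition 1.1.** The *noise amplification* of $\Phi$ for unknown and for known locations is, respectively,
$$K=\sqrt{\frac kN}\,\frac{\|T\|}{\sigma},\qquad K_0=\sqrt{\frac kN}\,\frac{\|T\|}{\sigma_0}.$$

This normalization compares the noise per received coefficient with the signal strength per transmitted coefficient, and it is invariant under scaling. Keeping the $k$ smallest coefficients of a signal shows that $K\ge K_0\ge1$.

The following is our main result.

**Theorem 1.2.** *There is an absolute constant $C$ such that every frame of $N$ vectors for $\mathbb R^n$ satisfies*
$$K\ge\Big(\frac{\eta n}{2k}\Big)^{C/\eta^2}\Big(\frac Nk\Big)^{2-\eta},\qquad 0<\eta\le1. \tag{1.2}$$
*Moreover, with $L=\log(eN/k)$,*
$$K\ge\Big(\frac Nk\Big)^2\exp\Big(-CL^{2/3}\log^{1/3}\frac{2kL}{n}\Big). \tag{1.3}$$

For incoherent frames the loss in (1.3) disappears.

**Theorem 1.3.** *If $\|\varphi_i\|=1$ and $|\langle\varphi_i,\varphi_j\rangle|\le\mu<1$ for all $i\ne j$, then $K\ge c(1-\mu)(N/k)^2$, where $c>0$ is absolute.*

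We compare these bounds with the following estimates. The parts concerning $K_0$ are quantitative forms of the phenomena found in [2, 15].

**Theorem 1.4.** (i) *Every frame satisfies $K_0\ge N/(8\pi k)$.*

(ii) *Let $k>2n$ and let the $\varphi_i$ be independent standard Gaussian vectors. With probability at least $1-4e^{-k/2}$,*
$$K\le\Big(\frac{CLN}{k}\Big)^{2k/(k-2n)},\qquad K_0\le\Big(\frac{CLN}{k}\Big)^{k/(k-n)}.$$

Let $K^*$ and $K_0^*$ be the infima of $K$ and $K_0$ over all frames with given $n,k,N$. Theorems 1.2 and 1.4 immediately give the optimal exponents.

**Corollary 1.5.** *Let $N/k\to\infty$, with $n\ge2$ either bounded or unbounded.*

(i) *If $k/n\to\infty$ and $\log(k/n)=o(\log(N/k))$, then*
$$K^*=(N/k)^{2+o(1)},\qquad K_0^*=(N/k)^{1+o(1)}.$$

(ii) *If $k/n\to\kappa\in(2,\infty)$, then*
$$(N/k)^{2-o(1)}\le K^*\le(N/k)^{2\kappa/(\kappa-2)+o(1)},\qquad K_0^*\le(N/k)^{\kappa/(\kappa-1)+o(1)}.$$
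*Since $\kappa/(\kappa-1)<2$, unknown locations cost a power of $N/k$ for every $\kappa>2$.*

The exponent 2 comes from a birthday effect. A block of $b$ consecutive indices offers $b^2$ chances for a coefficient of one signal to nearly equal a coefficient of another, and matches taken from different blocks are automatically in the correct order. The same effect governs common subsequences of random words over large alphabets [9].

In a general frame the vectors may cluster at many scales, and then these chances are strongly correlated. We overcome this in two steps. First, we apply a linear map after which a subfamily is spread out like a set of dimension slightly above $1/2$. Second, we compare two signals that are large relative to their difference, with the ratio adapted to the clusters inside the blocks.

The paper is organized as follows. Section 2 contains a projection lemma and the proof of Theorem 1.3. In Section 3 we construct spread subfamilies, and in Section 4 we use them to prove Theorem 1.2. Theorem 1.4 is proved in Section 5. Section 6 gives examples.

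**Notation.** The letters $c,C$ denote positive absolute constants, which may change from line to line. A *dyadic* number is an integer power of 2. Lines pass through the origin. For nonzero vectors, $d(u,v)=\operatorname{dist}(u,\mathbb Rv)/\|u\|$ is the sine of the angle between them. It is a metric on lines.

## 2 Lower bounds for incoherent frames

A ball of radius $r\sqrt p$ in $\mathbb R^p$ has volume at most $(\sqrt{2\pi e}\,r)^p$. Hence, if a random vector $W\in\mathbb R^p$ has density at most $(2\pi)^{-p/2}\Delta^{-1}$, then
$$\mathbb P(\|W\|\le r\sqrt p)\le(2r)^p/\Delta. \tag{2.1}$$

The next lemma is a Gaussian form of the classical energy method for projections, due to Kaufman [8] and Mattila [10].

**Lemma 2.1.** *Let $v$ be a random vector with values in a finite set $V\subset\mathbb R^p\setminus\{0\}$, and let $v'$ be an independent copy. If $G$ is a standard Gaussian vector and $0<\delta\le1$, then*
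$$\mathbb P\big(|\langle G,w\rangle|\le\delta\|w\|\text{ for some }w\in V\big)\ge\frac15\Big(\mathbb E\,\frac1{\max\{\delta,d(v,v')\}}\Big)^{-1}.$$

*Proof.* Let $E_w$ be the event $|\langle G,w\rangle|\le\delta\|w\|$, and put $Z=\sum_w\mathbb P(v=w)\mathbf 1_{E_w}$. Then $\mathbb EZ\ge2\delta/\sqrt{2\pi e}$, so $(\mathbb EZ)^2\ge\delta^2/5$.

If $d(w,w')>0$, the joint density of $\langle G,w\rangle/\|w\|$ and $\langle G,w'\rangle/\|w'\|$ is at most $1/(2\pi d(w,w'))$. Also $\mathbb P(E_w)\le\delta$. Therefore
$$\mathbb P(E_w\cap E_{w'})\le\frac{\delta^2}{\max\{\delta,d(w,w')\}}.$$
The conclusion follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

*Proof of Theorem 1.3.* Put $\theta=\sqrt{(1-\mu)/2}$ and $q=\lceil20k/\theta\rceil\le21k/\theta$. If $N<q$, the claim follows from $K\ge1$. Otherwise take $q$ disjoint blocks of $b=\lfloor N/q\rfloor\ge\theta N/(42k)$ consecutive indices.

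Let $f,f'$ be independent standard Gaussian vectors. In a given block, choose $(i,j)$ uniformly and set $v=(\varphi_i,-\varphi_j)$. Distinct pairs give vectors at $d$-distance at least $\theta$. For $\delta=\theta/b^2$, the expectation in Lemma 2.1 is therefore at most $2/\theta$. So, with probability at least $\theta/10$, the block contains $i,j$ with
$$|\langle f,\varphi_i\rangle-\langle f',\varphi_j\rangle|\le\sqrt2\,\delta.$$

The number $Y$ of such blocks satisfies $Y\le q$ and $\mathbb EY\ge2k$. Hence $\mathbb P(Y\ge k)\ge k/q\ge\theta/21$. By (2.1), $\|f-f'\|\le\theta\sqrt n/50$ has probability at most $\theta/25$. Thus some $f,f'$ have both $Y\ge k$ and $\|f-f'\|>\theta\sqrt n/50$.

Taking one pair from each of $k$ blocks gives increasing tuples $I,J$, and so $\sigma\le50\sqrt{2k/n}\,b^{-2}$. Since $\|T\|^2\ge N/n$, we get $K\ge cb^2\ge c\theta^2(N/k)^2$. □

## 3 Construction of spread subfamilies

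In this section and the next, we fix
$$0<\gamma\le\tfrac16,\qquad s=\tfrac12+\gamma.$$

**Definition 3.1.** Let $1\le g\le k\le M$ be integers and put $r_0=(k/M)^{1/s}$. A family of $M$ vectors of norm at most 1 is *$(g,k)$-spread* if, for every $r\ge r_0$ and every union of at most $g$ lines, at most $12r^sM$ of its members lie within distance $r$ of that union.

We find such a family by maximizing a weighted density. This device is familiar from the two-ends reduction for Kakeya problems [16], and the use of a linear change of variables is in the spirit of Forster [3]. Property (ii) below says that the magnification of the linear map compensates for the vectors that are discarded.

**Lemma 3.2.** *Suppose that either $n\ge1/\gamma$ and $g=\lfloor\gamma n\rfloor$, or $n=2$ and $g=1$. Let $N\ge32k$. Assume that any $k$ of the vectors $\varphi_i$ span $\mathbb R^n$ and that at least $N/2$ of them have norm at most 1. Then there are an $n\times n$ matrix $A$, a set $S$ of $M\ge k$ indices and a number $D>0$ such that*

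(i) *$\{A\varphi_i\}_{i\in S}$ is $(g,k)$-spread;*

(ii) *$D/r_0\ge(N/(32k))^{2-6\gamma}$, where $r_0=(k/M)^{1/s}$;*

(iii) *$\mathbb P(\|A^*G\|\le\xi\sqrt n\,D)\le2\xi$ for $0<\xi\le1/2$ and a standard Gaussian vector $G$.*

*Proof.* Put $\alpha=s/(1-\gamma)$. Then $s<\alpha<1$ and $1/\alpha\ge2-6\gamma$. There are two cases.

**Case 1.** $n\ge1/\gamma$.

For a matrix $A$, let $S(A)=\{i:\|A\varphi_i\|\le1\}$ and $D(A)=|\det A|^{1/n}$. Choose $A$ to maximize $|S(A)|D(A)^\alpha$ subject to $|S(A)|\ge k$. The maximum exists because, for each set of at least $k$ indices, the matrices whose $S(A)$ contains it form a compact set. Put $S=S(A)$ and $D=D(A)$.

Comparison with the identity matrix gives $MD^\alpha\ge N/2$. Hence
$$D/r_0\ge D(M/k)^{1/\alpha}\ge(N/(2k))^{1/\alpha},$$
which implies (ii). Property (iii) follows from (2.1).

For (i), it suffices to consider $r_0\le r\le1$. Let $E$ be a $g$-dimensional subspace containing the given lines, and let $S_1=\{i\in S:\operatorname{dist}(A\varphi_i,E)\le r\}$. If $|S_1|<k$, we are done, since $k=r_0^sM$. Otherwise consider
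$$A_1=2^{-1/2}(P_E+r^{-1}P_{E^\perp})A,$$
where $P_E$ denotes the orthogonal projection onto $E$. We have $S_1\subset S(A_1)$ and $D(A_1)\ge2^{-1/2}r^{-(1-\gamma)}D$. Maximality gives $|S_1|\le2r^{\alpha(1-\gamma)}M=2r^sM$.

**Case 2.** $n=2$.

We construct $A$ and $S$ satisfying (i) and $M\|A\|^s\ge N/32$. With $D=\|A\|$, this gives (ii). Property (iii) then follows by considering the component of $G$ along a leading singular direction.

Put $\lambda_0=(16k/N)^{1/s}$. If $k$ of the vectors have norm at most $\lambda_0$, let $S$ consist of their indices and let $A$ be $\lambda_0^{-1}$ times the identity. Then $M\|A\|^s=N/16$, and (i) is trivial because $r_0=1$.

Otherwise at least $N/4$ vectors have norm in $(\lambda_0,1]$. Since $\sum_{j\ge0}2^{-js}<4$, there is a dyadic $\lambda\in(\lambda_0,1]$ for which
$$F=\{i:\lambda/2<\|\varphi_i\|\le\lambda\}\quad\text{satisfies}\quad|F|\ge\lambda^sN/16\ge k.$$
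For a unit vector $e$ and $0<\beta\le1$, let $S(e,\beta)=\{i\in F:d(\varphi_i,e)\le\beta\}$. Choose $S=S(e,\beta)$ to maximize $|S|/\beta^s$ subject to $|S|\ge k$. The maximum exists because no $k$ of the vectors are collinear. Comparison with $\beta=1$ gives $M/\beta^s\ge\lambda^sN/16$.

In an orthonormal basis with first vector $e$, set
$$A=\frac1{\sqrt2\,\lambda}\begin{pmatrix}1&0\\0&1/\beta\end{pmatrix}.$$
Then $\|A\varphi_i\|\le1$ for $i\in S$, and $M\|A\|^s\ge N/32$.

For (i), we may assume $r_0\le r\le1/12$. Let $(w_1,w_2)$ be a unit normal to the given line, and put $\tilde w=(w_1,w_2/\beta)$. If $i\in S$ and $A\varphi_i$ is within distance $r$ of the line, then
$$|\langle\varphi_i/\|\varphi_i\|,\tilde w\rangle|\le3r. \tag{3.1}$$
If both $|w_2|<1/4$ and $\beta<1/4$, the left side exceeds $15/16-1/4>3r$, so there is no such $i$. In the remaining case $\|\tilde w\|\ge1/(4\beta)$, and (3.1) places $i$ in $S(e_1,12r\beta)$, where $e_1$ is a unit vector orthogonal to $\tilde w$. By maximality, this set has fewer than $k$ or at most $(12r)^sM$ elements. This completes the proof. □

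## 4 Lower bounds for general frames

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^n$. For vectors $u_i\in\mathbb R^n$ and $\rho>0$, put
$$X_\rho(i,j)=\langle G,u_i\rangle+\rho^{-1}\langle G',u_i-u_j\rangle.$$
This is the $i$-th coefficient of $G+G'/\rho$ minus the $j$-th coefficient of $G'/\rho$. The difference of these two signals is $G$ for every $\rho$, so we are free to choose $\rho$.

Fix a dyadic absolute constant $a\le1/2$ so small that
$$12\sum_{r\le a,\ r\text{ dyadic}}(2r)^{1/2}\le\tfrac14. \tag{4.1}$$
We first pass from unions of $g$ lines to single lines, gaining a factor $g$.

**Lemma 4.1.** *Let $\{u_i\}_{i\in S}$ be $(g,k)$-spread, with $|S|=M$ and $r_0\le a$. Then there is $S'\subset S$ with $|S'|\ge M/2$ such that every $i\in S'$ satisfies $\|u_i\|\ge a$ and*
$$\#\{j\in S':d(u_i,u_j)\le r\}\le24r^sM/g,\qquad r_0\le r\le a.$$

*Proof.* Vectors of norm less than $a$ lie within distance $a$ of any line, so there are at most $12a^sM\le M/4$ of them. Discard their indices.

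For dyadic $r\in[r_0,a]$, call a remaining index $i$ *$r$-heavy* if more than $12r^sM/g$ remaining indices $j$ satisfy $d(u_i,u_j)\le r$. Take a maximal set of $r$-heavy indices whose vectors have mutual $d$-distances greater than $2r$. It has fewer than $g$ members, since otherwise $g$ of the corresponding lines would violate Definition 3.1. Every $r$-heavy vector lies within distance $2r$ of one of these lines. Hence at most $12(2r)^sM$ indices are $r$-heavy.

By (4.1), discarding the heavy indices for all $r$ removes at most $M/4$ more. Rounding $r$ up to a dyadic number gives the stated bound. □

The next lemma is the key estimate. Its exponent $1/(2s)$ is less than 1, so splitting a spread family into more blocks increases the guaranteed expected number of blocks that contain a match.

**Lemma 4.2.** *Let $\tau\ge2$, put $\rho_0=(a/(3\tau))^{1/\gamma}$, and let $H$ be the number of dyadic numbers in $[\rho_0,2]$. Let $0<r_0\le\rho_0$. Suppose that $\{u_i\}_{i\in B}$ consists of $b$ vectors with norms in $[a,1]$ and that*
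$$\#\{j\in B:d(u_i,u_j)\le r\}\le\tau r^sb,\qquad i\in B,\quad r\ge r_0. \tag{4.2}$$
*Then there is a dyadic $\rho\in[\rho_0,2]$ such that*
$$\mathbb P\big(|X_\rho(i,j)|\le3r_0/\rho_0\text{ for some }i,j\in B\big)\ge c\gamma(\tau H)^{-1/(2s)}.$$

*Proof.* (i) First, we extract clusters from $B$. As long as the set $B'$ of unused indices has more than $b/2$ elements, choose $i\in B'$ and a dyadic $\rho\in[r_0,2]$ to maximize $|P|/\rho^{1/2}$, where
$$P=\{j\in B':\|u_j-u_i\|\le\rho\}.$$
Call $P$ a cluster of radius $\rho$ and remove it from $B'$.

Comparison with the radius 2 gives $|P|\ge\rho^{1/2}b/3$. On the other hand, $d(u_i,u_j)\le\rho/a$ for $j\in P$, so (4.2) gives $|P|\le\tau\rho^sb/a$. Therefore $\rho^\gamma\ge a/(3\tau)$, that is, $\rho\ge\rho_0$.

Moreover, for every $y\in\mathbb R^n$ and $r\ge r_0$,
$$\#\{j\in P:\|u_j-y\|\le r\}\le2(r/\rho)^{1/2}|P|. \tag{4.3}$$
This is trivial for $r\ge1/2$. For $r<1/2$, the vectors being counted lie within distance $2r$ of any one of them. Maximality, applied with the dyadic radius in $[2r,4r)$, then gives (4.3).

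The clusters cover at least half of $B$. So for some dyadic $\rho\in[\rho_0,2]$, the union $U$ of the clusters of radius $\rho$ has $|U|\ge b/(2H)$. Fix this $\rho$.

(ii) Next, we define a random vector. Choose $i$ uniformly in $U$, and then $j$ uniformly in the cluster containing $i$. Set
$$w=(u_i-u_j)/\rho,\qquad v=(u_i,w)\in\mathbb R^{2n}.$$
Then $\|w\|\le2$, $0<\|v\|\le3$ and $X_\rho(i,j)=\langle(G,G'),v\rangle$. Let $v'=(u_{i'},w')$ be an independent copy, arising from the pair $(i',j')$. Put $\delta=r_0/\rho_0\le1$. We claim that
$$\mathbb P(d(v,v')\le r)\le Cr^{1/2}\min\{1,\tau Hr^s\},\qquad r\ge\delta. \tag{4.4}$$

Fix $(i,j)$. If $d(v,v')\le r$, then $\|v'-\lambda v\|\le3r$ for some real $\lambda$. The first component gives $d(u_i,u_{i'})\le3r/a$. By (4.2), this condition on $i'$ has probability at most $\min\{1,2H\tau(3r/a)^s\}$.

The first component also gives $|\lambda-\lambda'|\le3r/a$, where $\lambda'=\langle u_{i'},u_i\rangle/\|u_i\|^2$. The second component then yields $\|w'-\lambda'w\|\le9r/a$, that is,
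$$\|u_{j'}-(u_{i'}-\rho\lambda'w)\|\le9r\rho/a.$$
The center of this ball does not depend on $j'$, and its radius is at least $\delta\rho_0=r_0$. By (4.3), the conditional probability of this event given $i'$ is at most $2(9r/a)^{1/2}$. This proves (4.4).

(iii) Finally, we sum over $r=2^l\delta$ with $l\ge0$:
$$\mathbb E\frac1{\max\{\delta,d(v,v')\}}\le\sum_r\frac2r\,\mathbb P(d(v,v')\le r)\le C\sum_r\min\{r^{-1/2},\tau Hr^\gamma\}\le\frac C\gamma(\tau H)^{1/(2s)}.$$
For the last inequality, split the sum at $r=(\tau H)^{-1/s}$ into two geometric series. The conclusion now follows from Lemma 2.1. □

**Proposition 4.3.** *Let $S\subset\mathbb N$ and let $\{u_i\}_{i\in S}$ be $(g,k)$-spread, with $|S|=M$. There are numbers $\rho>0$ and $3\le\Lambda\le(2k/(\gamma g))^{C/\gamma^2}$ such that, with probability at least $1/\Lambda$, some increasing $k$-tuples $I,J$ from $S$ satisfy*
$$\sum_{l=1}^kX_\rho(i_l,j_l)^2\le k(\Lambda r_0)^2. \tag{4.5}$$

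*Proof.* Let $C_1\ge1$ be an absolute constant to be chosen below. Put
$$t=\Big\lceil\Big(\frac{C_1k}{\gamma^5g}\Big)^{2/\gamma}\Big\rceil,\qquad\tau=\frac{96t}a.$$
Define $\rho_0$ and $H$ as in Lemma 4.2, and set $\Lambda=3/\rho_0$. Then $\Lambda\ge t$, and $\Lambda$ obeys the stated bounds. There are two cases.

**Case 1.** $r_0>\rho_0$.

Here $\Lambda r_0>3$. Take any $\rho$ and any $I=J$. The left side of (4.5) has mean at most $k$, so (4.5) holds with probability at least $8/9$.

**Case 2.** $r_0\le\rho_0$.

Here $r_0\le a$ and $M=kr_0^{-s}\ge k\tau\ge2gt$. Take $S'$ from Lemma 4.1. Form $gt$ disjoint blocks, each consisting of
$$b=\lfloor M/(2gt)\rfloor\ge M/(4gt)$$
consecutive elements of $S'$. Every block satisfies (4.2). For $r\le a$ this follows from Lemma 4.1, and for $r>a$ it holds because $\tau r^s\ge1$.

Lemma 4.2 assigns a radius to each block, and some radius $\rho$ is assigned to at least $gt/H$ blocks. Let $Y$ be the number of blocks containing a pair with $|X_\rho(i,j)|\le\Lambda r_0$. Since $1-1/(2s)=\gamma/s\ge\gamma$,
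$$\mathbb EY\ge\frac{gt}H\,c\gamma(\tau H)^{-1/(2s)}\ge c\gamma g\,t^\gamma H^{-2}.$$
Also $H\le C\gamma^{-1}\log t\le C\gamma^{-2}t^{\gamma/4}$. Hence
$$\mathbb EY\ge c\gamma^5g\,t^{\gamma/2}\ge cC_1k,$$
where $c$ does not depend on $C_1$. Choose $C_1$ so that $\mathbb EY\ge2k$.

Since $Y\le gt\le kt$, we obtain $\mathbb P(Y\ge k)\ge1/t\ge1/\Lambda$. When $Y\ge k$, take one pair from each of $k$ blocks. The blocks follow one another, so the resulting tuples $I$ and $J$ are both increasing. □

*Proof of Theorem 1.2.* Let $\gamma=\eta/6$. Since $K\ge1$, we may assume $N\ge32k$. We may also assume that any $k$ frame vectors span $\mathbb R^n$, as otherwise $K=\infty$.

If $n\ge1/\gamma$, put $p=n$ and $g=\lfloor\gamma n\rfloor$. If $n<1/\gamma$, put $p=2$ and $g=1$, and replace the frame by its orthogonal projection onto a plane. The projection does not increase $\|T\|$ or decrease $\sigma$, so it does not increase $K$. In both cases we have a frame for $\mathbb R^p$, and $g\ge\gamma n/2$.

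Scale the frame so that $\|T\|^2=N/(2p)$. Then $\sum_i\|\varphi_i\|^2\le N/2$, so at least $N/2$ vectors have norm at most 1. Take $A,S,D$ from Lemma 3.2, and apply Proposition 4.3 to $u_i=A\varphi_i$, $i\in S$.

By Lemma 3.2(iii) with $\xi=1/(4\Lambda)$, there is a realization of $(G,G')$ for which (4.5) holds and $\|A^*G\|>\sqrt p\,D/(4\Lambda)$. Put
$$f=A^*(G+G'/\rho),\qquad f'=A^*G'/\rho.$$
Then $f-f'=A^*G$ and $\langle f,\varphi_i\rangle-\langle f',\varphi_j\rangle=X_\rho(i,j)$. Consequently $\sigma\le4\Lambda^2\sqrt{k/p}\;r_0/D$, and Lemma 3.2(ii) gives
$$K=\frac{\sqrt{k/(2p)}}{\sigma}\ge\frac1{4\sqrt2\,\Lambda^2}\Big(\frac N{32k}\Big)^{2-\eta}.$$
Since $2k/(\gamma g)\le144k/(\eta^2n)\le(2k/(\eta n))^8$, this proves (1.2).

For (1.3), define $\eta$ by $\eta^3=L^{-1}\log(2kL/n)$. If $\eta>1$, then (1.3) follows from $K\ge1$. Otherwise use (1.2), noting that $\eta\ge1/(2L)$ and hence $2k/(\eta n)\le(2kL/n)^2$. This completes the proof. □

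## 5 Stability of random frames

We use a net argument, as Wang [15] does for known locations. The dependence between $T^I$ and $T^J$ is handled by exposing one new frame vector at a time, as in the analysis of random linear insertion-deletion codes (see [1]).

*Proof of Theorem 1.4.* (i) We may assume $N\ge2k$. Project the frame onto a plane. At least $N/2$ of the projections have norm at most $2\|T\|/\sqrt N$. Divide the plane into $q=\lfloor N/(2k)\rfloor\ge N/(4k)$ double sectors of angle $\pi/q$. One of them contains $k$ of these projections. Testing with a unit vector in the plane orthogonal to an edge of that sector gives
$$\sigma_0\le\sqrt k\cdot\frac{2\|T\|}{\sqrt N}\cdot\frac\pi q.$$
Hence $K_0\ge q/(2\pi)\ge N/(8\pi k)$.

(ii) An $h\times n$ standard Gaussian matrix has norm greater than $\sqrt h+\sqrt n+u$ with probability at most $e^{-u^2/2}$ (see [14] or [15, (2.1)]). There are at most $e^{kL}$ index sets of size at most $k$. Therefore the event
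$$\Omega=\{\|T\|\le3\sqrt N,\ \text{and }\|T^I\|\le4\sqrt{kL}\text{ for all }I\}$$
fails with probability at most $e^{-N/2}+e^{-k}$.

For $0<\delta\le1$, put $\theta=\delta/(12\sqrt L)$ and fix a $\theta$-net of the unit sphere with at most $(3/\theta)^n$ points.

First, we treat known locations. Let $h\in\{k-n,k\}$. Suppose that $\Omega$ holds and that $\|T^{I'}z\|\le\delta\sqrt k$ for some $h$-tuple $I'$ and unit vector $z$. Then a net point satisfies this inequality with right side $2\delta\sqrt k\le3\delta\sqrt h$. By (2.1), the probability of this is at most
$$e^{kL}(3/\theta)^n(6\delta)^h\le(CLN/k)^k\delta^{h-n}. \tag{5.1}$$
For $h=k$ and $\delta=(C_2LN/k)^{-k/(k-n)}$ with a large absolute constant $C_2$, this is at most $e^{-k}$. On the rest of $\Omega$ we have $K_0\le3/\delta$.

Next, we treat unknown locations, with $\delta$ again arbitrary. Suppose that $\Omega$ holds and that
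$$\|T^Ix-T^Jy\|\le\delta\sqrt k,\qquad z=x-y,\quad\|z\|=1.$$
By symmetry we may assume $\|x\|\ge1/2$. Let $p=\#\{l:i_l\ne j_l\}$. There are two cases.

**Case 1.** $p\le n$.

At least $k-n$ coordinates of $T^Ix-T^Jy$ are coefficients of $z$. So (5.1) with $h=k-n$ bounds the probability of this case.

**Case 2.** $p>n$.

For fixed $I,J,x,z$, consider $W=(T^I-T^J)x+T^Jz$. List first the coordinates $l$ with $i_l=j_l$, then those with $i_l>j_l$ in increasing order, and then those with $i_l<j_l$ in decreasing order.

The vector $\varphi_{i_l}$ occurs in no coordinate listed before $l$. Indeed, it can occur in another coordinate $l'$ only if $j_{l'}=i_l$, which is impossible when $i_l=j_l$. If $i_l>j_l$, this forces $l'>l$ and $i_{l'}>j_{l'}$. If $i_l<j_l$, it forces $l'<l$ and $i_{l'}<j_{l'}$. In both cases $l'$ is listed later.

Given all frame vectors other than $\varphi_{i_l}$, the coordinate $W_l$ is normal. Its variance is 1 if $i_l=j_l$, and $\|x\|^2$ otherwise. Hence $W$ has density at most $(2\pi)^{-k/2}\|x\|^{-p}$.

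For each dyadic $r\ge1/2$, take a $\theta$-net inside the shell $r\le\|x\|\le2r$ with at most $(6r/\theta)^n$ points. On $\Omega$, moving $x$ and $z$ to net points changes $W$ by at most $\delta\sqrt k$. By (2.1), the probability of this case for fixed $I,J$ is at most
$$(18/\theta^2)^n(4\delta)^k\sum_rr^{n-p}\le(18/\theta^2)^n(8\delta)^k.$$

Summing over the at most $e^{2kL}$ pairs $I,J$ and adding Case 1, we get a total probability of at most $(CLN/k)^{2k}\delta^{k-2n}$. For $\delta=(C_3LN/k)^{-2k/(k-2n)}$ with a large absolute constant $C_3$, this is at most $e^{-k}$. On the rest of $\Omega$ we have $K\le3/\delta$.

The exceptional probabilities add up to at most $4e^{-k/2}$. This completes the proof. □

## 6 Examples

**Example 6.1.** The constructions in [6, Sections 5 and 6] give totally robust frames with $k=2n-1$ or $k=2n$ and arbitrarily large $N$. Consider any frame with $k\le2n$, scaled to have upper frame bound 1. By Theorem 1.2, every decoder satisfying (1.1) has
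$$\Gamma\ge c_\eta(N/k)^{5/2-\eta},\qquad 0<\eta\le1,$$
where $c_\eta>0$ depends only on $\eta$. No other choice or ordering of the frame vectors avoids this growth.

**Example 6.2.** Let $k=\lceil n\log(N/n)\rceil$ and $N/n\to\infty$. By Corollary 1.5(i), the best stability constant among frames with upper frame bound 1 is $(N/n)^{5/2+o(1)}$ for unknown locations and $(N/n)^{3/2+o(1)}$ for known locations. Gaussian frames attain both exponents.

**Example 6.3.** A real unit-norm equiangular tight frame has coherence at most $n^{-1/2}\le2^{-1/2}$. By Theorem 1.3, it satisfies $K\ge c(N/k)^2$ for every $n\le k\le N$ and every ordering.

**Remark 6.4.** Two ranges are not settled here. When $k/n$ tends to a fixed $\kappa>2$, we locate the optimal exponent only between $2$ and $2\kappa/(\kappa-2)$. When $k/n$ is at least a fixed positive power of $N/k$, Theorem 1.2 no longer gives the exponent 2. We do not know whether highly coherent frames can achieve a smaller exponent in that range.
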